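\documentclass[10pt,aps,pre,amsmath,amssymb,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\R{\mathbb R}\def\EE{\mathbb E}\def\Av{\mathbb A}\def\one{\mathbf 1}
\def\sE{\mathsf E}\def\sP{\mathsf P}\def\qg{\mathsf g}\def\qf{\mathsf f}
\def\FF{\mathcal F}\def\En{\mathcal E}\def\VV{\mathcal V}\def\e{\epsilon}\def\s{\sigma}

\begin{document}

\title{Gap--force scaling of algorithmically accessible states\\ under non-convex excluded volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a cost on the $N$-dimensional sphere under Gaussian perceptron constraints with negative margin. For the quadratic cost of Sclocchi and Urbani we prove that, with high probability, every local minimum in the glassy phase is isostatic. Our main result concerns the isostatic states produced by any algorithm that is $N^{o(1)}$-Lipschitz in the patterns. It requires the curvature of the sphere to dominate that of the cost, as it does at jamming and throughout this glassy phase. In the thermodynamic limit, the $\e$-quantile of the gaps of such a state is $\e$ times the $\e$-quantile of its forces, up to logarithmic changes of $\e$. Hence a gap exponent $\gamma\in(0,1)$ exists if and only if a force exponent $\theta>-1$ does, and then $\gamma=1/(2+\theta)$. Wyart's stability bound is therefore saturated with no assumption of equilibrium. We do not determine the two exponents separately. We also show that noisy gradient descent reaches such states in the glassy phase whenever it manages to satisfy the constraints, and that from a suitable starting point it does so in an explicit region of the phase diagram. The Karush-Kuhn-Tucker dynamics, instead, fails to converge in the glassy phase from almost every initial condition.
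\end{abstract}

\maketitle

\section{Introduction}

A convex cost can acquire a rough landscape once a non-convex part of phase space is all that remains available. Sclocchi and Urbani \cite{SU} examined this effect for a quadratic cost on the sphere with perceptron constraints. They located by replicas the line at which the unique minimum gives way to a glassy phase, and they conjectured that the whole of that phase is isostatic and jamming critical. They also observed that their Karush-Kuhn-Tucker (KKT) algorithm stops converging there. This leaves open what the glassy minima look like, and in particular the ones that an algorithm can find.

Jamming criticality is a property of two distributions. Let $NG(h)$ count the constraints whose gap lies in $(0,h]$, and let $NF(h)$ count those whose force lies in $(0,h]$. At jamming one finds
\beq
G(h)=h^{1-\gamma+o(1)},\qquad F(h)=h^{1+\theta+o(1)}\qquad (h\to0),
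\label{powers}
\eeq
with exponents tied by
\beq
\gamma=\frac1{2+\theta}\,.
\label{wyart}
\eeq
Three lines of work bear on this relation.
\begin{itemize}
\item \emph{Mechanical stability.} Wyart \cite{Wy} argued that a packing which resists the opening of weak contacts has $\gamma\ge1/(2+\theta)$. He proposed that the dynamics stops as soon as this bound is met, so that it is saturated; see also \cite{LDW,MW}.
\item \emph{Equilibrium.} Full replica symmetry breaking gives $\gamma\simeq0.41269$ and $\theta\simeq0.42311$ \cite{CKPUZ,FP,FPSUZ}. Parisi and Zamponi \cite{PZ} derived Eq.~\eqref{wyart} within the scaling equations of that solution. Ref.~\cite{OAI} proves Eqs.~\eqref{powers} and \eqref{wyart}, with these values, for the Gibbs measure of the perceptron with margin $-1$ at its satisfiability threshold.
\item \emph{Algorithms.} Huang and Sellke studied algorithms that are Lipschitz in the disorder \cite{HS1}, and proved hardness of finding strictly stable optima of spin glasses \cite{HS2}. Montanari and Zhou \cite{MZ} and Huang, Sellke and Sun \cite{HSS} described by stochastic control the gap distributions attainable by message passing and by Lipschitz algorithms, respectively.
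\end{itemize}
The states seen in simulations come from local algorithms \cite{FP,FSU}, and the equilibrium results do not apply to them. Dynamical mean-field equations are available \cite{MaZ}, but to our knowledge Eq.~\eqref{wyart} has not been derived for any such dynamics.

We derive it here for all Lipschitz algorithms at once. Theorem~\ref{main} relates the gap and force distributions, in both directions, in every isostatic state that such an algorithm produces, provided the curvature of the sphere dominates that of the cost. The relation assumes no power law, and it reduces to Eq.~\eqref{wyart} when there is one. It is not a statement about the spectrum of a Hessian: an isostatic minimum has no free direction on which a Hessian could act.

For the model of \cite{SU}, Theorem~\ref{iso} proves the curvature condition and the conjectured isostaticity at all local minima of the glassy phase. Theorem~\ref{gd} shows that noisy gradient descent ends in states covered by Theorem~\ref{main} whenever it satisfies the constraints, and gives a region where it does. Theorem~\ref{kkt} explains the failure of the KKT algorithm.

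The mechanism is simple. Run the algorithm on two nearly equal sets of patterns. Suppose that the outputs differ by $\delta$ in the positions, by $\phi$ in the forces, and by $\e N$ contacts. Only the exchanged contacts have a gap in one copy and a force in the other, and force balance then gives $\e\delta\phi\approx\delta^2$. Two cavity inequalities show that $\e\approx G(\delta)\approx F(\phi)$. Eliminating $\delta$ and $\phi$ gives Eq.~\eqref{wyart}. The result is an equality because force balance is one.

\section{The model}

Let $\xi$ be an $M\times N$ matrix of independent standard Gaussians, with $M/N\to\alpha$, and put $A=\xi/\sqrt N$. Fix $\s<0$. The problem of \cite{SU} is to minimize $H(x)=\frac12|x-\one|^2$ subject to
\beq
|x|^2=N,\qquad g(x):=Ax-\s\ge0 .
\eeq
Here $\one=(1,\dots,1)$, and scalar operations act on vectors coordinatewise. On the sphere $H=N-\one\cdot x$. The KKT conditions ask for forces $f\ge0$ and a multiplier $\Lambda$ such that
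\beq
\one+A^\top f+\Lambda x=0,\qquad f\cdot g(x)=0 .
\label{balance}
\eeq
With $\Phi$ the standard Gaussian distribution function, the \emph{glassy phase} of \cite{SU} is the region $\alpha\Phi(\s)>1$.

We write $z_\pm=\max(\pm z,0)$. The constants $c,C>0$ may change from line to line. ``With high probability'' refers to the limit $N\to\infty$.

\subsection{Accessible configurations}

An algorithm may use a seed $\omega$, a standard Gaussian vector of any dimension that is independent of $\xi$. We call a sequence of vectors $X(\xi,\omega)$ in $\R^N$ or $\R^M$
\begin{itemize}
\item \emph{Lipschitz} if $|X|\le C\sqrt N$ and its Euclidean Lipschitz constant is at most $L=N^{o(1)}$;
\item \emph{accessible} if $|X-\tilde X|/\sqrt N\to0$ in probability for some Lipschitz $\tilde X$.
\end{itemize}

Let $\hat A$ be the Euclidean projection of $A$ on the matrices of operator norm at most $2+\sqrt\alpha$. It equals $A$ outside an event of exponentially small probability, and multiplication by $\hat A$ or $\hat A^\top$ preserves Lipschitz sequences. Accessibility is therefore preserved by $A$, by $A^\top$, by sums, and by $O(1)$-Lipschitz maps whose value at the origin is $O(\sqrt N)$.

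In particular, any fixed number of steps of gradient descent, discretized Langevin dynamics or message passing with Lipschitz updates gives an accessible output. By a diagonal argument the number of steps may also diverge slowly with $N$, as long as the output has norm $O(\sqrt N)$. This is the order of limits of dynamical mean-field theory.

We need one explicit example, built with an iteration of Bolthausen's type \cite{Bo,MZ}. Below, $Z$ is a standard Gaussian.

\begin{lemma}\label{amp}
Let $r>0$, $a\ge0$ and $\chi(z)=\max(\s-z,a)$. Suppose that $\alpha\Phi((\s-a)/r)<1$ and that $r^2-\alpha\EE\chi(rZ)^2=m^2$ with $m>0$. Then there is an accessible $y$ with $|y|^2/N\to r^2$, $\one\cdot y/N\to m$ and $|g(y)_-|^2/N\to0$ in probability.
\end{lemma}

\begin{proof}
Start from $y^0=r\one$ and $z^0=Ay^0$, and iterate
\[
y^{n+1}=m\one+A^\top\chi(z^n)-\alpha\EE[\chi'(rZ)]\,y^n,\qquad z^{n+1}=Ay^{n+1}-\chi(z^n).
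\]
State evolution \cite{BM} states that the joint empirical laws of the $z^n$, and those of the $y^n$, converge together with their second moments. The limits $Z^n$ and $Y^{n+1}-m$ are centered Gaussian families with
\[
\EE Z^jZ^l=\EE Y^jY^l,\qquad \mathrm{Cov}(Y^{j+1},Y^{l+1})=\alpha\EE\chi(Z^j)\chi(Z^l).
\]
By induction $\EE(Z^n)^2=\EE(Y^n)^2=r^2$. Expanding $\chi$ in Hermite polynomials gives
\[
\EE(Z^{n+1}-Z^n)^2=\alpha\EE\big(\chi(Z^n)-\chi(Z^{n-1})\big)^2\le\alpha\EE[\chi'(rZ)^2]\,\EE(Z^n-Z^{n-1})^2 .
\]
The prefactor is $\alpha\Phi((\s-a)/r)<1$. Since $g(y^{n+1})\ge z^{n+1}-z^n$, it suffices to let $n\to\infty$ slowly.
\end{proof}

\subsection{The glassy phase and its isostaticity}

In the glassy phase the convex relaxation of the problem has its optimum strictly inside the sphere; see \cite{MZZ} for the corresponding threshold of linear programming. This fixes the sign of $\Lambda$, even at approximate solutions of Eq.~\eqref{balance}.

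\begin{lemma}\label{sign}
Let $\alpha\Phi(\s)>1$. There are $c_0\in(0,\frac12)$ and $C$ such that, with high probability, the following holds for all $x$, $\Lambda$ and $f\ge0$ with $f\cdot g(x)\le0$. Put $R=\one+A^\top f+\Lambda x$. If $\big||x|-\sqrt N\big|$, $|g(x)_-|$ and $|R|$ are at most $c_0\sqrt N$, then $\Lambda\ge c_0$ and $|f|\le C\Lambda\sqrt N$.
\end{lemma}

\begin{proof}
We use Gordon's inequality \cite{Go}. For $p,q$ in compact sets, continuous $\Gamma$, and independent standard Gaussian vectors $w,w'$, it reads
\[
\mathbb P\Big(\min_p\max_q\,[q\cdot\xi p+\Gamma(p,q)]\le z\Big)\le2\,\mathbb P\Big(\min_p\max_q\,[|p|\,w\cdot q+|q|\,w'\cdot p+\Gamma(p,q)]\le z\Big).
\]

We first bound the forces. On the unit vectors $p\in\R^M$ with $\sum|p_\mu|\le b\sqrt N$ we have $|w'\cdot p|\le ub\sqrt N+\big(\sum(|w'_\mu|-u)_+^2\big)^{1/2}$. This is at most $\sqrt N/4$ with high probability if $u$ is large and $b$ is small. Gordon's inequality for $\xi^\top$ then gives $|A^\top p|\ge\frac12$ on this set. Thus every $f\ge0$ satisfies
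\[
|f|\le2|A^\top f|+\frac{C}{\sqrt N}\sum_\mu f_\mu .
\]
Moreover $|\s|\sum f_\mu=\one\cdot x+f\cdot g(x)+\Lambda|x|^2-R\cdot x$. It follows that $|f|\le C(1+|\Lambda|)\sqrt N$.

Next let $\psi(r)=r^2-\alpha\EE(\s-rZ)_+^2$. Then $\psi(0)=0$ and $\psi'(r)=2r[1-\alpha\Phi(\s/r)]$. So $\psi$ increases up to some $r_*<1$ and decreases afterwards. Choose $r<r_*$ and $m>m_1>0$ with $m^2=\psi(r)$ and $m_1^2>\psi(1)$. Let $y$ be given by Lemma~\ref{amp} with $a=0$.

Since $|g(x)_-|=\max\{q\cdot(\s-Ax):q\ge0,\ |q|\le1\}$, Gordon's inequality gives, with high probability,
\[
\min_{|x|^2=N,\ \one\cdot x\ge m_1N}\frac{|g(x)_-|}{\sqrt N}\ge\sqrt{1-\psi(1)}-\sqrt{1-m_1^2}-o(1).
\]
The right side has a positive limit. For small $c_0$, every $x$ in the statement therefore has $\one\cdot x\le(1+c_0)m_1N$. Multiplying $R$ by $y-x$ we obtain
\[
\Lambda\,x\cdot(x-y)=\one\cdot(y-x)+f\cdot\big(g(y)-g(x)\big)-R\cdot(y-x)\ge\Big[\frac{m-m_1}2-o(1)(1+|\Lambda|)\Big]N .
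\]
For small $c_0$ we also have $(1-r)/2\le x\cdot(x-y)/N\le3$. Hence $\Lambda\ge(m-m_1)/7$, and both claims follow.
\end{proof}

\begin{theorem}\label{iso}
Let $\alpha\Phi(\s)>1$. With high probability, every local minimum of $H$ on the feasible set has exactly $N-1$ vanishing gaps and satisfies Eq.~\eqref{balance} with $\Lambda\ge c_0$.
\end{theorem}

\begin{proof}
Almost surely any set of at most $N$ rows is linearly independent, and the shortest vector on which their gaps vanish does not lie on the sphere. So at every point $x$ of the sphere, the active rows and $x$ are linearly independent. In particular there are at most $N-1$ active rows, and a local minimum satisfies Eq.~\eqref{balance}. Lemma~\ref{sign} gives $\Lambda\ge c_0$. The Hessian of the Lagrangian is $-\Lambda I$, and it must be nonnegative on the orthogonal complement of $x$ and the active rows. That complement is therefore trivial.
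\end{proof}

The last step is the classical edge property of reverse convex programs \cite{HJ}.

\section{The distribution of gaps and forces}

We now allow a general cost. Let $\Psi:\R^N\to\R^N$ be a map that may depend on $N$ and $\omega$ but not on $\xi$. Assume that, for a constant $K$ and all $x,y$,
\beq
|\Psi(x)-\Psi(y)|\le K|x-y|,\qquad(\Psi(x)-\Psi(y))\cdot(x-y)\ge|x-y|^2/K .
\label{curv}
\eeq
An \emph{accessible isostatic state} is a pair of accessible vectors $x\in\R^N$ and $f\in\R_+^M$ with the following properties, where $g=g(x)$ and limits are in probability:
\begin{itemize}
\item[(i)] $|x|^2/N\to1$, $|g_-|^2/N\to0$ and $f\cdot g/N\to0$;
\item[(ii)] $|A^\top f+\Psi(x)|^2/N\to0$ for some $\Psi$ obeying Eq.~\eqref{curv};
\item[(iii)] for every $\eta>0$, with high probability at least $(1-\eta)N$ gaps are at most $\eta$.
\end{itemize}

For a cost with bounded Hessian, force balance has the form (ii) with $\Psi(x)=\Lambda x-\nabla H(x)$. Eq.~\eqref{curv} then says that the multiplier of the sphere exceeds the largest curvature of the cost. A jammed state at $\s<0$ has $\Psi(x)=x$.

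In the model of \cite{SU} we measure forces in units of $\Lambda$, so that $\Psi(x)=x+\one/\Lambda$. By Theorem~\ref{iso}, any local minimum of the glassy phase that is accessible together with its forces is a state of this kind. Indeed $1/\Lambda=-\one\cdot(x+A^\top f)/N$ then concentrates and can be replaced by a number.

Let $\nu$ be any subsequential weak limit of $N^{-1}\sum_\mu\mathrm{Law}(g_\mu,f_\mu)$. It has mass $\alpha$, and by Gaussian concentration it is also the limit of the empirical measures. Put $G(h)=\nu(0<g\le h)$ and $F(h)=\nu(0<f\le h)$, and define the quantiles
\[
\qg(\e)=\inf\{h:G(h)\ge\e\},\qquad\qf(\e)=\inf\{h:F(h)\ge\e\}.
\]

\begin{theorem}\label{main}
Let $\alpha>1$. Every accessible isostatic state has $\nu(g=0)=\nu(f>0)=1$. For all sufficiently small $\e>0$ it satisfies
\beq
\e_-\,\qf(\e_-)\le\qg(\e)\le\e_+\,\qf(\e_+),\qquad\text{where }\ \e_\pm:=\e\,|\ln\e|^{\pm5}.
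\label{law}
\eeq
In particular, for $0<\gamma<1$ and $\theta=1/\gamma-2$, each of the two power laws in Eq.~\eqref{powers} implies the other.
\end{theorem}

The last sentence follows from Eq.~\eqref{law}, because the power laws are equivalent to $\qg(\e)=\e^{1/(1-\gamma)+o(1)}$ and $\qf(\e)=\e^{1/(1+\theta)+o(1)}$. The upper bound in Eq.~\eqref{law} is Wyart's inequality, and the lower bound is its saturation.

At least one of the two distributions is always singular: if $G(h)\le Ch$, then $F$ vanishes faster than every power. When the exponents exist, Eq.~\eqref{wyart} gives $\max(\gamma,\theta)\ge\sqrt2-1\simeq0.414$.

The rest of this section proves Theorem~\ref{main}. We replace $x$ and $f$ by Lipschitz versions, keeping $f\ge0$. This does not change $\nu$, and the limits in (i) then hold in mean.

\subsection{Cavity fields}

Fix any sequence $t=t_N\in[0,1]$ and write
\[
\xi=\sqrt{1-t}\,\xi^0+\sqrt t\,\xi^1,\qquad A^j=\xi^j/\sqrt N,
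\]
with $\xi^0,\xi^1$ independent standard Gaussian matrices. Let $\FF$ be generated by $(\xi^0,\omega)$. We use the notation
\[
\overline X=\EE[X|\FF],\qquad\Delta X=X-\overline X,\qquad\langle X,Y\rangle=\frac1N\EE\,X\cdot Y,\qquad\|X\|^2=\langle X,X\rangle .
\]
A prime denotes a second replica, that is, a conditionally independent copy given $\FF$.

In this subsection Lipschitz vectors may depend on $(\xi^0,\xi^1,\omega)$. A vector is \emph{regular} if its $\|\cdot\|$-distance from a Lipschitz one tends to zero. Regularity is preserved by $X\mapsto\overline X$, and $Ax$ and $A^\top f$ are regular. A \emph{normal field} is a random vector each of whose coordinates is standard Gaussian conditionally on $\FF$. Its coordinates need not be independent, and it may use additional randomness.

Let $E_\mu$ average over row $\mu$ of $\xi^0$ and $\xi^1$, and let $E^i$ average over their column $i$. The cavity fields of $X\in\R^N$ and $Y\in\R^M$ are
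\[
(WX)_\mu=(A\,E_\mu X)_\mu,\qquad(VY)_i=(A^\top E^iY)_i .
\]
By independence, $\|WX\|^2\le(M/N)\|X\|^2$ and $\|VY\|\le\|Y\|$. Also
\beq
(\overline{WX})_\mu=\sqrt{1-t}\,(A^0E_\mu\overline X)_\mu ,
\label{mean}
\eeq
and likewise for $V$. Thus $W$ and $V$ preserve the property of having zero conditional mean.

Finally, partition the rows, or the columns, into blocks $B$, and let $E_B$ average over block $B$. For Lipschitz $X$ the Gaussian Poincar\'e inequality gives
\beq
\sum_B\EE|X-E_BX|^2\le\EE|\nabla X|_{\rm HS}^2\le CL^2N .
\label{infl}
\eeq

\begin{lemma}\label{cavity}
Let $X\in\R^N$ and $Y\in\R^M$ be regular.
\begin{itemize}
\item[(a)] $WX$ and $VY$ are regular.
\item[(b)] If $X$ or $Y$ is Lipschitz, then $\langle Y,AX\rangle=\langle Y,WX\rangle+\langle VY,X\rangle+o(1)$.
\item[(c)] Put $d_X^2=\|\Delta X\|^2+t\|\overline X\|^2$. There is a normal field $Z$ with $\|\Delta WX-d_XZ\|\to0$. The same holds for $\Delta VY$ with $d_Y$.
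\end{itemize}
\end{lemma}

\begin{proof}
By continuity we may take both vectors Lipschitz, with $L\ge1$. The arguments for $V$ are those for $W$ with rows and columns exchanged.

(a) Split the rows into $n$ nearly equal blocks, with $L^2\ll n=N^{o(1)}$. Let $U$ agree on block $B$ with $\hat AE_BX$. Its Lipschitz constant is at most $C\sqrt n\,L=N^{o(1)}$. For $\mu\in B$ the vector $E_\mu X-E_BX$ is independent of row $\mu$, so by Eq.~\eqref{infl}
\[
\|U-WX\|^2\le\frac C{N^2}\sum_B|B|\,\EE|X-E_BX|^2+o(1)\le\frac{CL^2}n+o(1).
\]
The norm $|U|$ concentrates, so projecting $U$ on a ball of radius $C\sqrt N$ changes it by $o(1)$.

(b) The product $E^iY_\mu\,E_\mu X_i$ is independent of $A_{\mu i}$. The difference of the two sides is therefore
\[
\frac1N\sum_{\mu,i}\EE\big[A_{\mu i}\,(Y_\mu-E^iY_\mu)\,(X_i-E_\mu X_i)\big].
\]
The event $\max|A_{\mu i}|\le N^{-1/4}$ contributes at most $CL^2N^{-1/4}$, by Cauchy--Schwarz and Eq.~\eqref{infl}. Its complement has probability at most $CN^2e^{-\sqrt N/2}$ and contributes $o(1)$.

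(c) We use the two-sample argument of \cite{DF}. By Eq.~\eqref{mean},
\[
\eta_\mu:=(\Delta WX)_\mu=\sqrt{1-t}\,(A^0E_\mu\Delta X)_\mu+\sqrt t\,(A^1E_\mu X)_\mu .
\]
Given the seed and all other rows, $(\eta_\mu,\eta'_\mu)$ is a centered Gaussian pair. The variance of $\eta_\mu$ and the covariance are
\[
\frac{(1-t)|E_\mu\Delta X|^2+t|E_\mu X|^2}N,\qquad\frac{(1-t)\,E_\mu\Delta X\cdot(E_\mu\Delta X)'}N .
\]
Take $\mu$ uniformly at random. By Eq.~\eqref{infl} we may drop $E_\mu$ from these expressions. By concentration they are then $d_X^2+o(1)$ and $o(1)$ in probability. For each real $\lambda$ it follows that
\[
\EE\,\Big|\overline{e^{i\lambda\eta_\mu}}-e^{-\lambda^2d_X^2/2}\Big|^2\to0 .
\]
So the conditional law of $\eta_\mu$ approaches $\mathcal N(0,d_X^2)$ weakly, in probability. Fourth moments are bounded, hence the quadratic Wasserstein distance tends to zero in mean square. The conditional quantile coupling defines $Z_\mu$.
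\end{proof}

\subsection{Two replicas}

Define the scales
\[
\delta=\|\Delta x\|,\qquad\phi=\|\Delta f\|,\qquad d^2=\delta^2+t\|\overline x\|^2 .
\]

\begin{lemma}\label{three}
There are normal fields $Z_1,Z_2$ such that, up to additive errors $o(1)$,
\begin{gather}
\|\Delta g-dZ_1\|^2\le\delta^2,\label{G}\\
\|\Delta f-\phi Z_2\|^2\le(\alpha-1)\phi^2+2K\delta\phi,\label{F}\\
\delta^2/K-Ct\le\langle\overline g,\overline f\rangle\le K\delta^2+Ct.\label{B}
\end{gather}
\end{lemma}

Eq.~\eqref{G} is a one-step relative of the budget constraint of \cite{HSS}. The other two express force balance.

\begin{proof}
Let $Q=\Delta(Ax-Wx)$. It is regular and $\overline Q=0$. By Lemma~\ref{cavity}(b),
\[
\|Q\|^2=\langle Q,Ax-Wx\rangle=\langle VQ,\Delta x\rangle+o(1)\le\|Q\|\,\delta+o(1).
\]
Since $\Delta g=\Delta Wx+Q$, part (c) gives Eq.~\eqref{G}.

Now subtract (ii) for the two replicas, and use Eq.~\eqref{curv} together with the identity $2\langle\Delta X,\Delta Y\rangle=\langle X-X',Y-Y'\rangle$. Up to $o(1)$ this gives
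\beq
\|\Delta(A^\top f)\|\le K\delta,\qquad\delta^2/K\le-\langle f,A\Delta x\rangle\le K\delta^2 .
\label{mono}
\eeq
Let $P=\Delta(A^\top f-Vf)$. Part (c) gives $\|\Delta Vf\|\ge\phi-o(1)$, so $\|P\|\ge\phi-K\delta-o(1)$. By parts (b) and (c), for some normal field $Z_2$,
\[
\|P\|^2=\langle f,WP\rangle+o(1)=\|P\|\,\langle\Delta f,Z_2\rangle+o(1).
\]
Hence $\langle\Delta f,Z_2\rangle\ge\phi-K\delta-o(1)$. (Where $\|P\|\to0$, this holds with $Z_2$ independent of everything.) Expanding the square and using $\|Z_2\|^2\to\alpha$ gives Eq.~\eqref{F}.

For Eq.~\eqref{B}, note that $\langle\Delta f,A\overline x\rangle=\sqrt t\,\langle f,A^1\overline x\rangle$. Since $A^1$ is independent of $\overline x$, Eq.~\eqref{infl} lets us replace $\overline x$ by $E_\mu\overline x$ in coordinate $\mu$, with error $o(1)$. Row $\mu$ of $\sqrt tA^1-tA$ is centered and independent of $(f,E_\mu\overline x)$. Therefore
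\[
\langle\Delta f,A\overline x\rangle=t\,\langle f,W\overline x\rangle+o(1)=O(t)+o(1).
\]
In the same way $\langle\overline f,A\Delta x\rangle=O(t)+o(1)$. As $\langle g,f\rangle\to0$, we get
\[
\langle\overline g,\overline f\rangle=-\langle\Delta f,Ax\rangle+o(1)=-\langle f,A\Delta x\rangle+O(t)+o(1),
\]
and Eq.~\eqref{mono} concludes the proof.
\end{proof}

\subsection{The scaling relation}

Write $\sE X=N^{-1}\sum_\mu\EE X_\mu$, and let $\sP$ be the associated measure, of mass $M/N$. We work along the subsequence that defines $\nu$.

We first make complementarity exact, replacing $g$ and $f$ by $(g-f-\eta_N)_+$ and $(f-g-\eta_N)_+$. Each changes by at most $\eta_N+g_-+\sqrt{g_+f}$, which tends to zero in norm if $\eta_N\to0$. So Lemma~\ref{three} and $\nu$ are unaffected, and now $g,f\ge0$ and $gf=0$. We let $\eta_N\to0$ so slowly that
\[
\sP(g>0)\to\nu(g>0),\qquad\sP(f>0)\to\nu(f>0).
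\]
By (iii), $\nu(g=0)\ge1$.

Next let $Z$ be a normal field such that, given $\FF$, each $g_\mu-f_\mu$ is a nondecreasing function of $Z_\mu$. Then $g_\mu$ is nondecreasing and $f_\mu$ is nonincreasing in $Z_\mu$. Monotone couplings maximize correlations, so Eqs.~\eqref{G} and \eqref{F} hold with $Z_1=Z$ and $Z_2=-Z$.

The exchanged contacts form the event
\[
T=\{g>0,\ g'=0\},\qquad\sP(T)=\sE\,p(1-p),\qquad p:=\mathbb P(g>0\,|\,\FF).
\]
The mass $\sP(T)$ vanishes at $t=0$. It is continuous in $t$, by continuity of the Ornstein--Uhlenbeck semigroup in $L^2$. Fix a small $\e$ and put $\ell=|\ln\e|$. Let $t_N$ be the least $t$ with $\sP(T)=\e$, or $t_N=1$ if there is none. Pass to a subsequence on which $t,\delta,\phi,d$ converge.

From now on $N$ is large and constants do not depend on $\e$. We shall use the Gaussian tail bound
\beq
\sP(B)\le2\e\quad\Longrightarrow\quad\sE[Z^2;B]\le C\e\ell .
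\label{tail}
\eeq

The limit of $d$ is positive. If $t=1$, then $d=\|x\|\to1$. Otherwise $\sP(T)=\e$, and we choose $h>0$ with $G(h)<\e/2$. Then $2\|\Delta g\|^2\ge\sE[g^2;T]\ge h^2\e/2$, while Eq.~\eqref{G} gives $\|\Delta g\|\le(1+\sqrt\alpha)d+o(1)$.

\medskip
\emph{Step 1: the contacts exhaust Eq.~\eqref{G}.} Put $u=g/d$, $\rho=\Delta u-Z$ and $S=\{p\le\frac12\}$. The events $S$ and $\{g=0\}$ differ by a mass $\sE\min(p,1-p)\le2\e$. On $S$ we have $\overline u^{\,2}\le p\,\overline{u^2}\le\frac12\overline{u^2}$, so
\[
\overline{\rho^2}\ge1+\tfrac12\overline{u^2}-2\,\overline{uZ}\ge1+\tfrac14\overline{u^2}-4\,\overline{Z^21_{g>0}} .
\]
Integrate over $S$, and use Eq.~\eqref{tail} and $\sE\rho^2\le\delta^2/d^2+o(1)$. The result is
\beq
\big[\nu(g=0)-1\big]+\Big[1-\frac{\delta^2}{d^2}\Big]+\frac14\sE[u^2;S]+\sE[\rho^2;S^c]\le C\e\ell .
\label{four}
\eeq
All four terms are nonnegative. Since $\e$ is arbitrary, $\nu(g=0)=1$. Also $\delta\le d\le2\delta$.

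We claim that $d\le\frac12$. Otherwise $\sE\,\overline u^{\,2}\le C$. As $\sP(S^c)\ge(\alpha-1)/2$, a part of $S^c$ of mass at least $(\alpha-1)/4$ has $\overline u\le C_1$. There $u\ge0$ forces $\rho\ge1$ whenever $Z\le-C_1-1$. Thus $\sE[\rho^2;S^c]\ge c$, which contradicts Eq.~\eqref{four} for small $\e$.

It follows that $t<1$, so $\sP(T)=\e$. It also follows that $\|\overline x\|^2\ge\frac12$, so
\beq
t\le2(d^2-\delta^2)\le C\e\ell\,\delta^2 .
\label{tsmall}
\eeq
On $T$ we have $u=u-u'=\rho-\rho'+Z-Z'$. Using this on $T\cap S^c$, and the third term of Eq.~\eqref{four} on $T\cap S$, we get
\beq
\sE[u^2;T]\le C\e\ell .
\label{uT}
\eeq

\medskip
\emph{Step 2: gaps and forces join into one nearly Gaussian variable.} By Eqs.~\eqref{B} and \eqref{tsmall}, $\sE\,\overline g\,\overline f$ lies between $\delta^2/(2K)$ and $2K\delta^2$. It equals $-\langle\Delta g,\Delta f\rangle$, so the limit of $\phi$ is positive. Put
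\[
\beta=\delta/\phi,\qquad v=f/\phi,\qquad y=u-v,\qquad\zeta=\Delta y-Z .
\]
Then $u=y_+$, $v=y_-$, and
\beq
\frac\beta{4K}\le\sE\,uv'=\sE\,\overline u\,\overline v=-\sE\,\Delta u\,\Delta v\le2K\beta .
\label{uv}
\eeq
Insert Eqs.~\eqref{G}, \eqref{F} and \eqref{uv} in the identity
\[
\zeta^2=(\Delta u-Z)^2+(\Delta v+Z)^2-Z^2-2\Delta u\,\Delta v .
\]
The terms of order one cancel:
\beq
\sE\,\zeta^2\le1+(\alpha-1+2K\beta)-\alpha+4K\beta+o(1)\le7K\beta .
\label{zeta}
\eeq
On $T$ we have $0\le v'\le y-y'=\zeta-\zeta'+Z-Z'$. Hence $\sE[v'^2;T]\le C(\beta+\e\ell)$. The product $uv'$ vanishes outside $T$. By Cauchy--Schwarz and Eqs.~\eqref{uT} and \eqref{uv}, $\beta^2\le C\e\ell(\beta+\e\ell)$. Consequently
\beq
\beta\le C\e\ell,\qquad\sE[v'^2;T]\le C\e\ell .
\label{vT}
\eeq

\medskip
\emph{Step 3: the reverse bound.} Let $h=\ell^{-1/2}$ and $b=\ell\,(\overline{\zeta^2}+\overline u\,\overline v)$. By Eqs.~\eqref{uv} and \eqref{zeta}, $\sE\,b\le C\ell\beta$. Fix $\mu$, condition on $\FF$, and suppose that $\overline y\ge0$. We claim that
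\beq
\mathbb P(y\le h\,|\,\FF)\le Cb+\e^2 .
\label{claim}
\eeq
We may assume $b\le\frac18$. We have $y=\overline y+Z+\zeta$, and $|\zeta|>h$ has conditional probability at most $b$. So $\mathbb P(y\ge h|\FF)\ge\Phi(-2h)-\frac18\ge\frac14$, which gives $\overline u\ge h/4$. Hence $\mathbb P(y\le-h|\FF)\le\overline v/h\le4b$. Comparing $y$ with $\overline y+Z$ once more,
\[
\Phi(-2h-\overline y)\le5b,\qquad\mathbb P(y\le h\,|\,\FF)\le\Phi(2h-\overline y)+b .
\]
If $\overline y\ge2h+2\sqrt\ell$, then $\Phi(2h-\overline y)\le\e^2$. Otherwise the bound $(\ln\Phi)'(z)\le1+|z|$ gives $\Phi(2h-\overline y)\le C\,\Phi(-2h-\overline y)$. This proves Eq.~\eqref{claim}. When $\overline y\le0$ the same bound holds for $\mathbb P(y\ge-h|\FF)$.

In both cases, $\min(p,1-p)$ and $\mathbb P(|y|\le h|\FF)$ are at most $Cb+\e^2$. Integrating, and using Eq.~\eqref{vT}, we find
\beq
\e\le C\ell\beta,\qquad\sP(|y|\le\ell^{-1/2})\le C\e\ell^2 .
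\label{reverse}
\eeq
The second bound holds for every small $\e$, so $\nu(g=f=0)=0$. Thus $\nu(f>0)=1$.

\medskip
\emph{Step 4: the quantiles.} On $T$ we have $g>0$, and now also $f'>0$ up to a vanishing mass. Apply Markov's inequality to Eqs.~\eqref{uT} and \eqref{vT}, use Eq.~\eqref{reverse}, and let $N\to\infty$. We obtain
\begin{gather*}
\qg(\e/2)\le C\sqrt\ell\,\delta,\qquad\delta\le\sqrt\ell\,\qg(C\e\ell^2),\\
\qf(\e/2)\le C\sqrt\ell\,\phi,\qquad\phi\le\sqrt\ell\,\qf(C\e\ell^2),\\
\e/(C\ell)\le\delta/\phi\le C\e\ell .
\end{gather*}
Eliminating $\delta$ and $\phi$ leaves
\[
\qg(\e/2)\le C\e\ell^2\,\qf(C\e\ell^2),\qquad\e\,\qf(\e/2)\le C\ell^2\,\qg(C\e\ell^2).
\]
Use the first inequality at $2\e$ and the second at $\e/(2C\ell^2)$. Since quantiles are nondecreasing, Eq.~\eqref{law} follows for small $\e$. This proves Theorem~\ref{main}. \qed

\medskip
The proof also gives the response of these states. Suppose that the power laws hold, and that a perturbation of the patterns exchanges $\e N$ contacts. By Step 4 and Eq.~\eqref{tsmall}, as $\e\to0$,
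\beq
\e=\delta^{1-\gamma+o(1)},\qquad\phi=\delta^{\gamma+o(1)},\qquad t\le\delta^{3-\gamma+o(1)} .
\eeq

\section{Dynamics}

\subsection{Noisy gradient descent}

We return to the quadratic cost and impose the constraints by a penalty of stiffness $k\ge1$:
\[
\En(x)=-\one\cdot x+\frac{kN}2\VV(x),\qquad\VV(x)=\frac{|g(x)_-|^2}N+U\Big(\frac{|x|}{\sqrt N}\Big).
\]
Here $U(r)=(r-1)^2$ for $r\ge\frac12$, continued by $\frac12-r^2$ for $r\le\frac12$. With $r=|x|/\sqrt N$,
\beq
-\nabla\En=\one+A^\top(kg_-)+\Lambda(x)\,x,\qquad\Lambda(x)=k\Big(\frac1{\max(r,1/2)}-1\Big).
\label{grad}
\eeq
Start from any accessible $x_0$ on the sphere, for instance a uniformly random point, and iterate
\beq
x_{n+1}=x_n-\tau\nabla\En(x_n)+s\,w_n,\qquad\tau^{-1}=k\big[1+(2+\sqrt\alpha)^2\big].
\eeq
The $w_n$ are fresh standard Gaussian vectors. The normalized forces are $f_n=kg(x_n)_-/\max(\Lambda(x_n),c_0)$. To have bounded moments we run the dynamics with $\hat A$, which changes nothing with high probability.

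Let $n_*=\lceil\tau/s^2\rceil$. We write $\Av$ for the expectation with $n$ uniform in $\{0,\dots,n_*-1\}$, followed by $\limsup_{N\to\infty}$ and then by $\limsup_{s\to0}$. The descent \emph{satisfies the constraints} if $\Av\,\VV(x_n)\to0$ as $k\to\infty$.

\begin{theorem}\label{gd}
Let $\alpha\Phi(\s)>1$.

(a) Suppose that the descent satisfies the constraints. Take the limits $N\to\infty$, $s\to0$, $k\to\infty$ in this order, meaning along any sequence with $k\to\infty$, $s\le s_0(k)$ and $N\ge N_0(k,s)$, for suitable $s_0$ and $N_0$. Then, for every choice of times $n<n_*$ outside a set of vanishing density, $(x_n,f_n)$ is an accessible isostatic state. In particular it obeys Eq.~\eqref{law}.

(b) The descent satisfies the constraints if $\VV(x_0)\to0$ in probability. Such an accessible $x_0$ exists if, for some $a\ge0$,
\beq
\alpha\Phi(\s-a)<1,\qquad\alpha\EE\max(\s-Z,a)^2<1 .
\label{region}
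\eeq
\end{theorem}

The region \eqref{region} contains a neighborhood of the whole transition line. Indeed $\psi(1)>0$ on that line, so any small $a>0$ works. It also contains the glassy point $\alpha=8$, $\s=-1$ simulated in \cite{SU}, where $a=0.2$ gives the values $0.92$ and $0.88$.

\begin{proof}
The gradient of $\En$ is $\tau^{-1}$-Lipschitz, so
\[
\EE\,\En(x_{n+1})\le\EE\,\En(x_n)-\frac\tau2\EE|\nabla\En(x_n)|^2+\frac{Ns^2}{2\tau}.
\]
For $s^2\le\tau$ the last term sums to at most $2N$ over $2n_*$ steps. Moreover $\En\ge(k\VV/4-C)N$. If $\VV(x_0)\to0$, it follows that $\Av\,\VV(x_n)\le C/k$. Lemma~\ref{amp} with $r=1$, followed by a projection on the sphere, then proves (b).

For any starting point, the same sum bounds the mean of $\|\nabla\En(x_n)\|^2$ over $n<2n_*$ by $C_ks^2$. For fixed $j$ we therefore have
\beq
\Av\,\frac{|\nabla\En(x_{n+j})|^2}N=0,\qquad\Av\,\frac{|x_{n+j}-x_n|^2}{Ns^2}\le C_kj^2 .
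\label{slow}
\eeq
Fix an integer $q$. Let $\Omega$ be the event that Lemma~\ref{sign} applies at all of $x_n,\dots,x_{n+q}$, with the forces and multiplier of Eq.~\eqref{grad}. By Eq.~\eqref{slow}, $\Omega$ holds up to a negligible probability when $\VV(x_n)\le c_0^2/4$. Hence
\[
\Av\,1_{\Omega^c}\le4c_0^{-2}\,\Av\,\VV(x_n).
\]
On $\Omega$ we have $|f_n|\le C\sqrt N$, with $C$ independent of $k$, and $|f_n\cdot g(x_n)|\le CN\sqrt{\VV(x_n)}$. We also have
\[
\big|A^\top f_n+x_n+\one/\Lambda(x_n)\big|\le|\nabla\En(x_n)|/c_0 .
\]
For fixed $k,s,n$ the vectors $x_n$ and $f_n$ are accessible and $\Lambda(x_n)$ concentrates. These facts control the errors in (i) and (ii).

For (iii) we show that free directions would amplify the noise beyond what Eq.~\eqref{slow} allows; see \cite{Se} for an argument of this kind in spherical spin glasses. Fix $\eta>0$. Let $D$ be the orthogonal complement of the rows with $g_\mu(x_n)\le\eta$, and let $\Pi$ project on $D$. Almost surely $\En$ is twice differentiable at the later iterates, and
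\[
J:=\frac{\partial x_{n+q+1}}{\partial x_{n+1}}=\big(I-\tau\nabla^2\En(x_{n+q})\big)\cdots\big(I-\tau\nabla^2\En(x_{n+1})\big)
\]
has operator norm at most $2^q$. Gaussian integration by parts gives $s\,\EE\,\mathrm{tr}(\Pi J)=\EE\,w_n\cdot\Pi(x_{n+q+1}-x_n)$. By Eq.~\eqref{slow}, $\Av\,\mathrm{tr}(\Pi J)/N\le C_k(q+1)$.

Let $D_1\subset D$ consist of the vectors that are orthogonal to $x_{n+1},\dots,x_{n+q}$ and to every row violated at one of these points. On $D_1$ the matrix $J$ acts as the scalar $\pi=\prod_{j=1}^q(1+\tau\Lambda(x_{n+j}))\in[0,2^q]$. Each row that imposes a new condition has seen its gap move by at least $\eta$. Thus
\[
\dim D-\dim D_1\le q+C\eta^{-2}\sum_{j=1}^q|x_{n+j}-x_n|^2 ,
\]
and $\Av(\dim D-\dim D_1)/N=0$. Now $\mathrm{tr}(\Pi J)\ge\pi\dim D-2^{q+1}(\dim D-\dim D_1)$, and $\pi\ge(1+c_0\tau)^q$ on $\Omega$. Therefore
\[
\Av\,\frac{\dim D}N\le\frac{C_k(q+1)}{(1+c_0\tau)^q}+\frac4{c_0^2}\,\Av\,\VV(x_n).
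\]
Let $q\to\infty$ and take $\eta=1/k$. At least $N-\dim D$ gaps are at most $\eta$, so this controls the error in (iii).

All errors thus vanish in probability, on average over $n$, in the stated order of limits. Markov's inequality gives the set of good times. Finally, take $N_0$ so large that the Lipschitz approximations of all $x_n,f_n$ with $n<n_*$ have constants at most $N^{1/k}$, and errors at most $\sqrt N/k$ with probability at least $1-1/k$. Projecting them on a ball of radius $C\sqrt N$ shows that the resulting sequence is accessible.
\end{proof}

\subsection{Karush-Kuhn-Tucker dynamics}

In our notation the algorithm of \cite{SU} reads
\beq
\dot x=\one+A^\top f+\Lambda x,\qquad\dot f_\mu=-f_\mu g_\mu(x),\qquad\Lambda=-\frac{x\cdot(\one+A^\top f)}N .
\label{flow}
\eeq

\begin{theorem}\label{kkt}
Let $\alpha\Phi(\s)>1$. With high probability, the initial conditions with $|x|^2=N$ and $f>0$ from which the solution $(x,f)$ of Eq.~\eqref{flow} converges form a set of measure zero.
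\end{theorem}

\begin{proof}
In the coordinates $(x,\ln f)$ the flow has divergence $(N-1)\Lambda$, and $\ln f$ moves at bounded speed. The limit of a convergent trajectory solves Eq.~\eqref{balance}. It is feasible, since a negative gap would make its force diverge. By Lemma~\ref{sign} it has $\Lambda\ge c_0$.

Suppose that convergent trajectories had positive measure. Then some bounded set of positive measure would satisfy $\int_0^t\Lambda\ge c_0t/2$ for all $t$ beyond a common time, and its volume would grow exponentially. But its image stays in the product of the sphere with a cube of side $O(t)$, whose volume grows polynomially.
\end{proof}

\section{Conclusions}

For states accessible to Lipschitz algorithms, the relation between small gaps and weak forces follows from isostaticity and from force balance with the curvature condition \eqref{curv}. Neither a Gibbs measure nor a stability requirement enters. In the model of \cite{SU}, both ingredients hold at every local minimum of the glassy phase. Noisy gradient descent produces such states whenever it satisfies the constraints.

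The isostatic part of the conjecture of \cite{SU} is thus proved in full, while the critical part is proved only in the form of Eq.~\eqref{law} and only for accessible states. We have not shown that the ground state is accessible. Nor have we shown that the exponents exist for a given algorithm, or that they take their equilibrium values. By Theorem~\ref{main} a single exponent remains to be found, and it is an open question whether it depends on the protocol.

\end{document}
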